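\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{thm}{Theorem}

\title{Near-Optimal Coded Apertures via a Cosine Potential:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ajjanagadde,
Thrampoulidis, Yedidia and Wornell: in their circulant imaging model with
thermal and shot noise, a continuous-valued mask meets the waterfilling bound
on linear mean square error, up to a universal factor in exposure time.
Their proof invokes Nazarov's theorem on Fourier coefficients. We keep
Nazarov's idea of optimizing over signs, but minimize the mean of $\cos g$ and
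use the mask $(1+\sin g)/2$. The one analytic estimate then needed is
$\cos y\ge 1-y^2/2$, and the transmissivity drops out of the problem.
The factor obtained is $27$ for every length and scene prior, where the
earlier factor lies asymptotically between about $68$ and $178$. The same
estimate shows that a greedy algorithm attains the factor $40$ after fewer
than $23n$ sign changes, for masks of length $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A coded aperture camera places a patterned mask in front of its sensor and
recovers the scene by computation. Random masks were proposed for X-ray and
gamma-ray astronomy in~\cite{ables,dicke}, and masks with flat spectra
followed in~\cite{fenimore}. A model for comparing such designs under thermal
and shot noise was set up in~\cite{yedidia}.

Building on that model, Ajjanagadde, Thrampoulidis, Yedidia and
Wornell~\cite[Prop.~4]{atyw} showed that for any scene prior, a waterfilling
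bound on the linear minimum mean square error (LMMSE) is tight up to a constant
factor in exposure time. The hard step is to find a bounded sequence whose
Fourier coefficients are all at least as large as prescribed. This problem
was solved on the circle by de Leeuw, Katznelson and Kahane~\cite{dlkk}, and in
much greater generality by Nazarov~\cite{nazarov}, who adapted Bang's proof of
the plank theorem~\cite{bang}; see~\cite{ball,verreault} for expositions.

The simplest complete proof we know of the aperture theorem is the reduction
in~\cite{atyw} followed by Nazarov's argument. Nazarov chooses signs to
maximize the mean of a convex potential with second derivative $1/(1+y^2)$.
He bounds the norm of the intermediate function in a pointwise Taylor
expansion, and then uses H\"older's inequality to control the remainder by the
$l_1$ norms of the basis vectors. The reduction in~\cite{atyw} estimates those
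norms, waterfills at each transmissivity, and solves a further optimization to
account for the change of transmissivity.

The present paper shortens both halves, and obtains an algorithm as a
by-product.

First, we replace the family of waterfilling bounds by a single bound in which
the transmissivity does not occur (Prop.~\ref{propn:lb}). It follows from
Parseval's identity, and it treats the zero frequency like any other.

Second, we give up convexity of the potential and use the cosine. The Taylor
remainder is then controlled by a quadratic, whose mean is known from
orthogonality (Lemma~\ref{lem:flip}). No intermediate function, H\"older
inequality or $l_1$ norm is involved. The result is Thm.~\ref{thm:main},
which implies~\cite[Prop.~4]{atyw} and has a smaller constant for every $n$.

Third, the same lemma bounds the number of steps of a greedy search
(Prop.~\ref{propn:greedy}). The greedy search of~\cite{atyw} was only known to
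be fast in experiments.

We stress what is borrowed. Choosing extremal signs, testing them against one
sign change, and taking the derivative of the potential as the bounded function
is the method of Bang and Nazarov. That a local optimum suffices was observed
in~\cite{atyw}. Our contributions are the potential, its estimate, and the
shorter reduction. The proof of Thm.~\ref{thm:main} uses no result from these
papers.

\section{Model}
\label{sec:model}

We work in the 1D model of~\cite{atyw}, with all indices in $\Z_n$. A
\emph{mask} is a vector $\va\in[0,1]^n$. Its \emph{transmissivity} is
$\rho(\va)=\frac1n\sum_x\va_x$, and its discrete Fourier transform (DFT) is
$\hat\va_j=\sum_x\va_xe^{-2\pi\mathrm{i}jx/n}$. The scene has a real circulant
covariance matrix, with eigenvalues $\vd_j=\vd_{-j}\ge0$. The exposure time is
$t>0$. The thermal and shot noise levels are $W,J\ge0$, with $W+J>0$.
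We regard $n,W,J,\vd$ as arbitrary but fixed, and omit them from the notation.

For a transmissivity $\rho$ and a power spectrum $P$, put
\begin{equation}
\label{eqn:lmmse}
m(t,\rho,P)=\sum_{j}\frac{\vd_j}{1+\vd_js_j},
\qquad s_j=\frac{tP_j}{n(W+J\rho)},
\end{equation}
with $s_j=0$ when $P_j=0$. The LMMSE of a mask is
$m(t,\va)=m(t,\rho(\va),|\hat\va|^2)$; this is~\cite[Eq.~(1)]{atyw}.
The sum in~\eqref{eqn:lmmse} is nonincreasing in each signal-to-noise ratio
$s_j$, and our proof of Thm.~\ref{thm:main} needs nothing else about its form.

\section{Results}
\label{sec:results}

Let $m^*(t)$ be the least LMMSE of a mask. The result of~\cite{atyw} is that
some mask satisfies
\begin{equation}
\label{eqn:old}
m(2M(n)^2t,\va)\le m^*(t),
\qquad\text{where}\quad
M(n)\in\Big[\frac{3\pi^3}{16}+o(1),\,3\pi+o(1)\Big].
\end{equation}
Here $M(n)=\frac{3\pi}{2}\beta(n)^{-2}$, and $\beta(n)$ is the least mean
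absolute value of a vector in the real Fourier basis. That basis consists of
the constant $1$, the sequences $\sqrt2\cos(2\pi jx/n)$ and
$\sqrt2\sin(2\pi jx/n)$ for $0<j<n/2$, and $(-1)^x$ if $n$ is even.

An optimal mask satisfies the inequality in~\eqref{eqn:old} trivially. The
substance of~\cite{atyw} lies in its proof, which constructs a mask and
compares it with an explicit lower bound $m_{\mathrm{wf}}(t)$ on $m^*(t)$.
This bound is the minimum over $\rho\in[0,1]$ of $m(t,\rho,P)$, where
$P_0=n^2\rho^2$ and the other $P_j=P_{-j}$ are obtained by waterfilling with
total power at most $n^2\rho(1-\rho)$. We prove this stronger form.

\subsection{Lower bound}

Let $\cP$ be the set of vectors $p\ge0$ with $p_j=p_{-j}$ and $\sum_jp_j\le1$,
and define
\[
\ell(t)=\min_{p\in\cP}\sum_j\frac{\vd_j}{1+\vd_j\,tnp_j/(W+J)}.
\]

\begin{propn}
\label{propn:lb}
We have $\ell(t)\le m^*(t)$ and $\ell(t)\le m_{\mathrm{wf}}(t)$.
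\end{propn}

\begin{proof}
For a mask of transmissivity $\rho$, Parseval's identity gives
$\sum_j|\hat\va_j|^2=n\sum_x\va_x^2\le n^2\rho$. The waterfilling spectra also
have total power at most $n^2\rho$. In both cases, then, $P=n^2\rho\,p$ for
some $p\in\cP$. As $W+J\rho\ge\rho(W+J)$, we get $s_j\le tnp_j/(W+J)$ for every
$j$, and so $m(t,\rho,P)\ge\ell(t)$.
\end{proof}

\subsection{Upper bound}

\begin{thm}
\label{thm:main}
For all $n,t,W,J,\vd$ as in Sec.~\ref{sec:model}, there is a mask
$\va\in[0,1]^n$ with
\begin{equation}
\label{eqn:main}
m(27t,\va)\le\ell(t)\le\min\{m^*(t),\,m_{\mathrm{wf}}(t)\}.
\end{equation}
Moreover, $27<2M(n)^2$ for every $n$, and~\eqref{eqn:old} holds for this mask.
\end{thm}

Write $\E$ for the average over $x\in\Z_n$, and $(u,v)=\E uv$. To avoid
distinguishing sines from cosines, we use the Hartley basis~\cite{bracewell}
\[
\psi_j(x)=\cos(2\pi jx/n)+\sin(2\pi jx/n),\qquad j\in\Z_n.
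\]
Since $\psi_j(x)\psi_k(x)=\cos(2\pi(j-k)x/n)+\sin(2\pi(j+k)x/n)$, this basis is
orthonormal and $\psi_j^2\le2$. Also $\psi_0=1$. For real $\va$ we have
$n(\va,\psi_{\pm j})=\operatorname{Re}\hat\va_j\mp\operatorname{Im}\hat\va_j$,
and hence
\begin{equation}
\label{eqn:hartley}
|\hat\va_j|^2=\frac{n^2}{2}\big[(\va,\psi_j)^2+(\va,\psi_{-j})^2\big].
\end{equation}
The following lemma measures the effect of one sign change on the potential
$V(g)=\E\cos g$.

\begin{lemma}
\label{lem:flip}
Let $g=\sum_kc_k\psi_k$, with real $c_k$ satisfying $\sum_kc_k^2\le1/3$. Then
for every $j$,
\begin{equation}
\label{eqn:flip}
V(g-2c_j\psi_j)-V(g)\le2c_j(\sin g,\psi_j)-\tfrac43c_j^2.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le r\le2$, let $g_r=g-rc_j\psi_j$ and $F(r)=\E\cos g_r$. Passing from
$g$ to $g_r$ multiplies one coefficient by $1-r\in[-1,1]$, so $\E g_r^2\le1/3$.
From $\cos y\ge1-y^2/2$ and $\psi_j^2\le2$ we obtain
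\[
F''(r)=-c_j^2\,\E[\psi_j^2\cos g_r]\le-c_j^2\,\E[\psi_j^2-g_r^2]\le-\tfrac23c_j^2.
\]
By Taylor's theorem, $F(2)-F(0)\le2F'(0)-\frac43c_j^2$. Finally,
$F'(0)=c_j(\sin g,\psi_j)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $p\in\cP$ attain $\ell(t)$. Among the sums $g=\sum_jc_j\psi_j$ with
$c_j=\pm\sqrt{p_j/3}$, choose one that minimizes $V$. The left side
of~\eqref{eqn:flip} is then nonnegative, so
\begin{equation}
\label{eqn:coef}
|(\sin g,\psi_j)|\ge\tfrac23|c_j|\qquad\text{for all }j.
\end{equation}
Since $V(-g)=V(g)$, we may assume $\E\sin g\ge0$. Take the mask
\[
\va=\frac{1+\sin g}{2}.
\]
For $j\ne0$, \eqref{eqn:coef} gives $(\va,\psi_j)^2\ge c_j^2/9=p_j/27$. For
$j=0$ we have $(\va,\psi_0)^2\ge1/4\ge p_0/27$. By~\eqref{eqn:hartley} and the
symmetry of $p$, it follows that $|\hat\va_j|^2\ge n^2p_j/27$ for all $j$.
As $\rho(\va)\le1$,
\[
\frac{27t\,|\hat\va_j|^2}{n(W+J\rho(\va))}\ge\frac{tnp_j}{W+J}
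\qquad\text{for all }j.
\]
Thus $m(27t,\va)\le\ell(t)$, and Prop.~\ref{propn:lb}
completes~\eqref{eqn:main}.

It remains to compare with the constant in~\eqref{eqn:old}. The real Fourier
basis contains $1$, so $\beta(n)\le1$ and $2M(n)^2\ge9\pi^2/2>44$. The
inequality in~\eqref{eqn:old} follows, because $m(t,\va)$ is nonincreasing in
$t$. Each vector $\phi$ of that basis has $1=\E\phi^2\le\sqrt2\,\E|\phi|$, so
$M(n)\le3\pi$. Lastly, for $n\ge3$ we have
$\beta(n)\le\E|\sqrt2\cos(2\pi x/n)|$, a Riemann sum that tends to
$2\sqrt2/\pi$. Hence $M(n)\ge3\pi^3/16+o(1)$.
\end{proof}

\subsection{Greedy algorithm}

The proof above uses only that no single sign change lowers $V$. To find
suitable signs quickly, we apply a standard device of approximate local search
(see, e.g.,~\cite{orlin}) and accept only changes with a definite gain. We
count real arithmetic operations, comparisons, square roots and trigonometric
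evaluations at unit cost.

\begin{propn}
\label{propn:greedy}
For all $n,t,W,J,\vd$ as in Sec.~\ref{sec:model}, a mask with
$m(40t,\va)\le\ell(t)$ can be found deterministically with fewer than $23n$
sign changes and $O(n^2\log n)$ operations. This mask also
satisfies~\eqref{eqn:old}.
\end{propn}

\begin{proof}
We may assume $\vd\ne0$. The problem defining $\ell(t)$ is convex, and its
first-order conditions are met by
$p_j=\frac{W+J}{tn}(T-1/\vd_j)^+$, with $p_j=0$ if $\vd_j=0$ and with $T$
chosen so that $\sum_jp_j=1$. We find $T$ by sorting the $\vd_j$.

Start from $c_j=\sqrt{(5p_j+1/n)/18}$, so that $\sum_jc_j^2=1/3$, and let
$g=\sum_jc_j\psi_j$. As long as some $j$ has
$c_j(\sin g,\psi_j)<\frac35c_j^2$, change the sign of that $c_j$.
By~\eqref{eqn:flip}, each change lowers $V$ by more than
$\frac2{15}c_j^2\ge\frac1{135n}$. But $5/6\le1-\E g^2/2\le V(g)\le1$
throughout, so there are at most $135n/6<23n$ changes. Each round takes
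$O(n\log n)$ operations with the fast Fourier transform.

At the end, $|(\sin g,\psi_j)|\ge\frac35|c_j|$ for all $j$. Replace $g$ by $-g$
if $\E\sin g<0$, and let $\va=(1+\sin g)/2$. Then
$(\va,\psi_j)^2\ge\frac9{100}c_j^2\ge p_j/40$ for $j\ne0$, and
$(\va,\psi_0)^2\ge1/4$. We conclude as in Thm.~\ref{thm:main}, noting that
$40<2M(n)^2$.
\end{proof}

\section{Discussion and Future Work}

Thm.~\ref{thm:main} gives $\ell(t)\le m^*(t)\le\ell(t/27)$, a gap of about
$14.3$~dB in exposure time. In particular, up to this gap the best achievable
error depends on the two noise levels only through $W+J$.

The argument is unchanged in 2D. One replaces $\Z_n$ by $\Z_n^2$, the product
$jx$ by $j\cdot x$, and the number of pixels $n$ by $n^2$. The Hartley basis
still satisfies $\psi_j^2\le2$, so the factor is still $27$, whereas the
constant of~\cite{atyw} grows on passing to 2D. Also, all our comparisons hold
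frequency by frequency. Thm.~\ref{thm:main} therefore has an analog, with the
same factor, for any continuous criterion that is monotone in each $s_j$, such
as Gaussian mutual information.

Lemma~\ref{lem:flip} and~\eqref{eqn:coef} hold for any finite real orthonormal
system with $\psi_j^2\le2$, including the real Fourier basis. Given $p\ge0$ with
$\sum_jp_j=1$, the sequence $\frac{3\sqrt3}{2}\sin g$ has squared coefficients
at least $p_j$. This proves the case of Nazarov's theorem quoted
in~\cite[Thm.~1]{atyw}, with $3\sqrt3/2\approx2.60$ in place of $M(n)$. It does
not replace his general theorem, which also covers unbounded systems and other
$L^p$ norms.

Several questions remain. We make no claim that $27$ is the best factor, and
for i.i.d.\ scenes of suitable lengths the spectrally flat masks
of~\cite{atyw} have much better guarantees. Prop.~\ref{propn:greedy} concerns
our potential and stopping rule, and does not bound the running time of the
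original algorithm of~\cite{atyw}. Finally, our masks take values throughout
$[0,1]$, and the argument does not decide whether binary masks achieve a
universal factor for all priors.

\end{document}
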